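\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{claim}[Theorem]{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\DeclareMathOperator\Prob{Prob}
\newcommand\N{\mathbb N}
\newcommand\cA{\mathcal A}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cO{\mathcal O}
\newcommand\cQ{\mathcal Q}
\newcommand\cU{\mathcal U}
\newcommand\cont{\mathfrak c}
\newcommand\qone{\mathfrak q_1}

\begin{document}
\title{Ramp Secret Sharing\\ Can Require a Measurable Cardinal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A specification declares some sets of participants qualified and some others
unqualified. Csirmaz asked when a specification can be met by an infinite
ramp scheme, in particular when the qualified sets are the pairwise unions of
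the unqualified ones. For every infinite set $I$ we give an explicit
specification which has a ramp scheme if and only if there is a measurable
cardinal not exceeding $|I|$. The construction also determines when the
question has a local answer. For specifications whose qualified sets have at
most continuum many members, and for uncountable $\kappa$, realizability can
be tested on fewer than $\kappa$ sets at a time if and only if $\kappa$ is
$\omega_1$-strongly compact. The same holds for pairwise unions of sets of
size at most continuum. On countably many participants, the smallest Sperner
family for which the pairwise union problem has no solution has size $\qone$,
the least size of a second countable $T_1$ space with a subset that is not
$G_\delta$.

\smallskip\noindent
{\sl Classification:} 94A62, 03E55, 03E17, 54A35
\end{abstract}


\section{Introduction}

Every access structure on finitely many participants has a perfect secret
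sharing scheme \cite{isn}. With infinitely many participants, and with
measurable recovery functions, this is no longer so. Csirmaz \cite{csirmaz}
proved that a structure has a perfect scheme exactly when it is open in the
Sierpi\'nski topology, and that it has a ramp scheme exactly when it is
$G_\delta$. Many examples of both kinds are collected in \cite{examples}.

The paper \cite{csirmaz} ends by asking how the second condition can be
checked. Suppose we are given a collection of sets which should be qualified
and a collection of sets which should not; we call this pair a
\emph{specification}. When does some $G_\delta$ structure separate them?
Csirmaz singles out the \emph{pairwise union problem}: the members of a given
family should be unqualified, while the union of any two of them should be
qualified. He also asks how to recognize whether a completely given access
structure is $G_\delta$.

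For perfect schemes the separation question has a local answer. An open
separating structure exists if and only if every prescribed qualified set has
a finite subset which no prescribed unqualified set contains. If the
qualified sets have at most continuum many members, then a failure is
witnessed by at most continuum many sets, however large the specification is.
One might hope to improve the characterization of ramp schemes to a criterion
of this kind, perhaps with larger witnesses. We prove that this is possible
exactly when a certain large cardinal exists.

Section \ref{sec:grid} contains the main construction. The participants are
vertical pieces of the grid $I\times\N$, where $I$ is infinite. A countable
coalition is unqualified if it covers finitely many points of each row. A
coalition of size at most continuum is qualified if it covers all but
finitely many rows completely. For uncountable $I$, any fewer than $|I|$ of
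these conditions can be met with one-bit shares. All of them can be met if and
only if there is a measurable cardinal not exceeding $|I|$. The negative part
needs very little security: for a real-valued secret it is enough that no
unqualified set can compute the secret with probability one.

In Section \ref{sec:local} we consider specifications whose qualified sets
have size at most continuum. For uncountable $\kappa$, we show that their
realizability is decided by their parts of size less than $\kappa$ if and
only if $\kappa$ is $\omega_1$-strongly compact. The same equivalence holds
for the pairwise union problem with sets of size at most continuum. In
particular, if ZFC is consistent, it does not prove that the size of the
witnesses is bounded at all. Section \ref{sec:countable} finds the size of
the smallest counterexample on countably many participants. Section
\ref{sec:total} treats completely given, countably generated structures.
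There our answer is partial: $\omega_1$-strong compactness suffices for a
local criterion, and no local criterion exists in the constructible universe.
Section \ref{sec:conclusion} explains the role of the continuum in these
statements and lists open problems.

We know of no earlier answer to Csirmaz's separation question. The closest
results are in set theory and topology. For countably many participants and
an analytic family of unqualified sets, the question falls under the
Hurewicz-type theorem of Kechris, Louveau and Woodin \cite{klw}; we make no
definability assumptions. The $\omega_1$-strongly compact cardinals were
introduced by Bagaria and Magidor \cite{bm1,bm2}. Usuba \cite{usuba}
characterized them by the size of subcovers of $G_\delta$ covers of compact
spaces, and the positive direction of our Theorem \ref{thm:local} uses the
same ultrafilter argument as his. The converse needs a different argument. In
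a covering problem the $G_\delta$ sets are given, while here an ultrafilter
has to be extracted from an arbitrary separating set. The cardinal $\qone$ is
due to Banakh and Bazylevych \cite{bb}; see \cite{rodrigues} for recent work
on it. Our grid is modeled on the example of horizontal lines in
\cite[Section 6]{csirmaz}.


\section{Definitions}

This section fixes the terminology, reduces the existence of a scheme to a
combinatorial condition, and lists the facts on ultrafilters that we need. We
work in ZFC, and write $\N=\{1,2,\dots\}$ and $\cont=2^{\aleph_0}$.

\subsection{Specifications}

Let $P$ be the set of participants; its subsets are also called
\emph{coalitions}. A family $\cO\subseteq2^P$ is \emph{open} in the
Sierpi\'nski topology if it is upward closed and each of its members has a
finite subset in $\cO$. A \emph{$G_\delta$ family} is an intersection of open
families $\cO_1,\cO_2,\dots$, which can be taken to be decreasing. Such a
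family is upward closed and \emph{countably generated}: each of its members
has a countable subset in the family. Finite unions and finite intersections
of $G_\delta$ families are $G_\delta$.

\begin{Definition}
A \emph{specification} is a pair $(\cQ,\cU)$ of families of coalitions, the
\emph{qualified} and the \emph{unqualified} ones, where each member of $\cQ$
has at least two elements. Its \emph{size} is $|\cQ\cup\cU|$. A \emph{part}
of it is a pair $(\cQ_0,\cU_0)$ with $\cQ_0\subseteq\cQ$ and
$\cU_0\subseteq\cU$. It is \emph{consistent} if no member of $\cQ$ is a
subset of a member of $\cU$. A family $\cA$ \emph{separates} it if
$\cQ\subseteq\cA$ and $\cU\cap\cA=\emptyset$.
\end{Definition}

The pairwise union problem can be solvable only for a \emph{Sperner family},
in which no member contains another one. The specification belonging to a
Sperner family $\cF$ is
$$
  \cQ=\{F\cup F':\,F,F'\in\cF,~F\ne F'\},\qquad \cU=\cF .
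$$
It is always consistent.

\subsection{Schemes and security requirements}

A \emph{scheme} consists of random variables on a common probability space:
the secret $\xi_s$ and the shares $\xi_p$ for $p\in P$. We assume that some
event determined by the secret has probability strictly between $0$ and $1$.
For a coalition $X$, let $\Sigma_X$ be the $\sigma$-algebra generated by the
variables $\xi_p$, $p\in X$. We say that $X$ \emph{computes} a random
variable if that variable is almost surely equal to a $\Sigma_X$-measurable
one. Thus recovery functions are measurable with respect to the product
$\sigma$-algebra.

\begin{Definition}
In a \emph{scheme for} $(\cQ,\cU)$ every $A\in\cQ$ computes the secret. Below
$V$ ranges over $\Sigma_B$, and $E$ over the events determined by the secret.
The scheme is
\begin{itemize}
\item \emph{ramp} if every $B\in\cU$ has a constant $c_B\ge1$ such that
$$
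 c_B^{-1}\Prob(V)\Prob(E)\le\Prob(V\cap E)\le c_B\Prob(V)\Prob(E);
$$
\item \emph{weakly ramp} if, for every $B\in\cU$, $\Prob(V)\Prob(E)>0$
implies $\Prob(V\cap E)>0$;
\item \emph{minimally secure} if there is a bounded measurable real function
$g$ such that no $B\in\cU$ computes $g(\xi_s)$.
\end{itemize}
\end{Definition}

The first two notions are from \cite{csirmaz}. With $g=\arctan$, the third
one includes every scheme with a real-valued secret that no unqualified set
computes.

A \emph{rank function} for $(\cQ,\cU)$ is a map $r:\cU\to\N$ such that for
all $A\in\cQ$ and $n\in\N$ there is a finite $F\subseteq A$ with
\begin{equation}\label{eq:rank}
   F\not\subseteq B\quad\mbox{whenever $B\in\cU$ and $r(B)\le n$.}
\end{equation}
The next claim is essentially \cite[Theorem 5.2]{csirmaz}, stated for
specifications. We include a proof which covers minimal security as well.

\begin{claim}\label{claim:basic}
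The following statements are equivalent for any specification.
\begin{enumerate}
\item It has a ramp scheme.
\item It has a weakly ramp scheme.
\item It has a minimally secure scheme.
\item It is separated by a $G_\delta$ family.
\item It has a rank function.
\end{enumerate}
\end{claim}
\begin{proof}
The implication $1\Rightarrow2$ is clear.

\medskip\noindent
$2\Rightarrow3$:
Let $g(\xi_s)$ be the indicator of an event $E$ with $0<\Prob(E)<1$. If
$B\in\cU$ computes it, then some $V\in\Sigma_B$ is almost surely the
complement of $E$. Then $\Prob(V)\Prob(E)>0$ while $\Prob(V\cap E)=0$.

\medskip\noindent
$3\Rightarrow4$:
Let $d(X)$ be the $L^2$ distance of $g(\xi_s)$ from the closed subspace
$L^2(\Sigma_X)$. The events which depend on finitely many shares of $X$ form
an algebra generating $\Sigma_X$, so simple functions over this algebra are
dense in $L^2(\Sigma_X)$. Hence $d(X)$ is the infimum of $d(F)$ over the
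finite $F\subseteq X$. The families $\{X:d(X)<1/n\}$ are therefore open.
Their intersection consists of the coalitions which compute $g(\xi_s)$, and
it separates the specification.

\medskip\noindent
$4\Rightarrow5$:
Let $\bigcap_n\cO_n$ separate, where the $\cO_n$ are open and decreasing. Let
$r(B)$ be the least $n$ with $B\notin\cO_n$. Any finite $F\subseteq A$ which
belongs to $\cO_n$ satisfies (\ref{eq:rank}).

\medskip\noindent
$5\Rightarrow1$:
The secret is a uniform bit $s$. Its \emph{noisy copies} are
$y_n=s\oplus e_n$, where the bits $e_n$ are independent of each other and of
$s$, and $\Prob(e_n=1)=1/3$. For each $n$, and each finite $F$ with
$|F|\ge2$ which satisfies (\ref{eq:rank}), the dealer gives the members of
$F$ one bit each, chosen uniformly subject to their sum being $y_n$ modulo
$2$. Different pairs $(n,F)$ use independent randomness.

Let $N(X)$ be the set of those $n$ for which the coalition $X$ contains such
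an $F$. If $N(X)$ is infinite, then $X$ knows infinitely many noisy copies,
and computes $s$ by the strong law of large numbers. Suppose $N(X)$ is
finite. Given $s,y_1,y_2,\dots$, the distribution of the shares of $X$
depends only on the $y_n$ with $n\in N(X)$. So for every $V\in\Sigma_X$ the
numbers $\Prob(V\,|\,s=0)$ and $\Prob(V\,|\,s=1)$ are within a factor of
$2^{|N(X)|}$ of each other, which gives the ramp condition. Finally,
$N(A)=\N$ for $A\in\cQ$, and all elements of $N(B)$ are smaller than $r(B)$
for $B\in\cU$.
\end{proof}

A specification with these properties is called \emph{realizable}, and a
Sperner family is realizable if its specification is. Every countable
consistent specification is realizable, as any injective $r$ is a rank
function for it.

\subsection{Ultrafilters and large cardinals}

Filters are proper, and ultrafilters may be principal. A filter is
\emph{$\kappa$-complete} if it is closed under intersections of fewer than
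$\kappa$ members; \emph{$\sigma$-complete} means $\omega_1$-complete. An
uncountable cardinal $\kappa$ is \emph{measurable} if there is a
non-principal $\kappa$-complete ultrafilter on $\kappa$. It is
\emph{$\omega_1$-strongly compact} if every $\kappa$-complete filter, on any
set, extends to a $\sigma$-complete ultrafilter. Let $[R]^{<\kappa}$ be the
set of subsets of $R$ of size less than $\kappa$. An ultrafilter on
$[R]^{<\kappa}$ is \emph{fine} if it contains $\{a:x\in a\}$ for every
$x\in R$.

We use the following known facts. For (a) and (b) see
\cite[Chapter 10]{jech}. Item (c) is from \cite{bm1,bm2}; see also
\cite[Section 1 and Fact 2.2]{usuba}.

\begin{claim}\label{claim:facts}\leavevmode
\begin{itemize}
\item[\upshape(a)] If a member of a $\sigma$-complete ultrafilter is covered
by at most $\cont$ sets, then one of these sets is in the ultrafilter.
\item[\upshape(b)] A set $I$ carries a non-principal $\sigma$-complete
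ultrafilter if and only if there is a measurable cardinal not exceeding $|I|$.
\item[\upshape(c)] An uncountable $\kappa$ is $\omega_1$-strongly compact if
and only if $[R]^{<\kappa}$ carries a fine $\sigma$-complete ultrafilter
whenever $|R|\ge\kappa$. In this case there is a measurable cardinal not
exceeding $\kappa$. \qed
\end{itemize}
\end{claim}


\section{A specification which needs a measurable cardinal}\label{sec:grid}

Let $\cG$ be a filter on a set $I$. The \emph{rows} of the grid $I\times\N$
are the sets $\{i\}\times\N$. The participants are the pairs $(Y,m)$ with
$Y\subseteq I$ and $m\in\N$. This participant \emph{covers} the points of
$Y\times\{m\}$, and a coalition covers the points that its members cover. Let
$G(A)$ be the set of those $i\in I$ whose row is completely covered by the
coalition $A$.

\begin{Definition}
In the \emph{grid specification} of $\cG$,
\begin{itemize}
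\item $\cQ$ consists of the coalitions $A$ with $|A|\le\cont$ and
$G(A)\in\cG$;
\item $\cU$ consists of the countable coalitions which cover only finitely
many points of each row.
\end{itemize}
\end{Definition}

Large parts of this specification have very simple schemes.

\begin{claim}\label{claim:row}
Suppose $\cQ_0\subseteq\cQ$, and the sets $G(A)$ for $A\in\cQ_0$ have a
common point. Then $(\cQ_0,\cU)$ has a ramp scheme in which the secret and
all shares are single bits.
\end{claim}
\begin{proof}
Let $i$ be the common point. Participant $(Y,m)$ gets the noisy copy $y_m$ if
$i\in Y$, and gets $0$ otherwise. Members of $\cQ_0$ see every copy, and
members of $\cU$ see finitely many. Conclude as in Claim \ref{claim:basic}.
\end{proof}

A $\sigma$-complete ultrafilter can play the role of the point $i$. The next
theorem says that without such an ultrafilter there is no scheme at all.

\begin{Theorem}\label{thm:grid}
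The following statements are equivalent for any filter $\cG$.
\begin{enumerate}
\item $\cG$ extends to a $\sigma$-complete ultrafilter.
\item The grid specification of $\cG$ is realizable.
\end{enumerate}
\end{Theorem}
\begin{proof}
$1\Rightarrow2$:
Let $u\supseteq\cG$ be a $\sigma$-complete ultrafilter. Put a coalition into
$\cA$ if, for infinitely many $m$, it has a member $(Y,m)$ with $Y\in u$.
Requiring this for at least $n$ values of $m$ defines an open family, so
$\cA$ is $G_\delta$. Let $A\in\cQ$ and $m\in\N$. The sets $Y$ with
$(Y,m)\in A$ cover $G(A)\in u$, so by Claim \ref{claim:facts}(a) one of them
is in $u$. Thus $A\in\cA$. Countably many members of $u$ have a common point,
so each member of $\cA$ covers infinitely many points of some row. Hence
$\cA$ is disjoint from $\cU$.

\medskip\noindent
$2\Rightarrow1$:
Let $\cO_1\supseteq\cO_2\supseteq\cdots$ be open families whose intersection
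separates the specification. Call $X\subseteq I$ \emph{$n$-large} if $\cO_n$
contains a finite coalition all of whose members $(Y,m)$ satisfy
$Y\subseteq X$. Supersets of $n$-large sets are $n$-large, and $n$-large sets
are $j$-large for $j\le n$.

In this proof a \emph{partition} means a partition of $I$ into at most
$\cont$ non-empty \emph{pieces}. Since $\cont^{\aleph_0}=\cont$, countably
many partitions have a common refinement which is again a partition. Call
$X\subseteq I$ \emph{$n$-solid} if, for every partition, there is a union $Z$
of finitely many pieces such that $Z\cap X$ is $n$-large. Supersets of
$n$-solid sets are $n$-solid. We use the separation only through the
following two properties.
\begin{itemize}
\item[(i)] There are no pairwise disjoint sets $X_1,X_2,\dots$ such that
$X_j$ is $j$-large for every $j$.
\item[(ii)] Every $G\in\cG$ is $n$-solid for every $n$.
\end{itemize}
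For (i), take finite coalitions $F_j\in\cO_j$ showing that the $X_j$ are
large. Their union is countable and belongs to every $\cO_j$. At most one
$F_j$ covers points of any given row, so the union is in $\cU$, which is
impossible. This is the diagonal argument of \cite{csirmaz}. For (ii), let
$\pi$ be a partition. The coalition $\{(Y\cap G,m):Y\in\pi,~m\in\N\}$ is in
$\cQ$, so it has a finite subset in $\cO_n$, and this subset involves
finitely many pieces.

\smallskip
The main step is to strengthen (ii) as follows.
\begin{itemize}
\item[(iii)] For every $G\in\cG$ and $n\in\N$ there is a finite set $T$ of
ultrafilters on $I$, each containing $G$, such that every set belonging to
all members of $T$ is $n$-solid.
\end{itemize}
Fix $G$ and $n$. First we find $k\in\N$ such that every partition has a union
$Z$ of at most $k$ pieces for which $Z\cap G$ is $n$-large. If there is no
such $k$, choose a counterexample $\pi_k$ for each $k$, and let $\pi$ refine
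all of them. By (ii), for some $k$ there is a union $Z$ of at most $k$ pieces
of $\pi$ such that $Z\cap G$ is $n$-large. But $Z$ is contained in a union of
at most $k$ pieces of $\pi_k$, contrary to the choice of $\pi_k$.

Next let $\rho$ be a decomposition of $G$ into finitely many disjoint
non-empty \emph{blocks}. We claim that some union of at most $k$ blocks is
$n$-solid. Suppose not. For each of the finitely many such unions $X$, choose
a partition $\pi_X$ showing that $X$ is not $n$-solid. Let $\pi$ refine every
$\pi_X$, and also the partition formed by the blocks and $I\setminus G$. Take
a union $Z$ of at most $k$ pieces of $\pi$ such that $Z\cap G$ is $n$-large.
Then $Z\cap G$ is contained in a union $X$ of at most $k$ blocks, and $Z$ is
contained in a union $Z'$ of at most $k$ pieces of $\pi_X$. The set
$Z'\cap X\supseteq Z\cap G$ is $n$-large, contrary to the choice of $\pi_X$.

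Now we use compactness, in the manner of Galvin and Horn \cite{gh}. Let $W$
be the compact Stone space of the ultrafilters on $I$ which contain $G$. Each
$u\in W$ contains exactly one block of $\rho$, denoted by $\rho(u)$. Put
$$
  C_\rho=\{(u_1,\dots,u_k)\in W^k:\,
      \rho(u_1)\cup\dots\cup\rho(u_k)\mbox{ is $n$-solid}\}.
$$
This set is closed, since $u\mapsto\rho(u)$ is locally constant. It is not
empty by the previous paragraph. If $\rho'$ refines $\rho$, then
$C_{\rho'}\subseteq C_\rho$. Therefore some $(u_1,\dots,u_k)$ lies in every
$C_\rho$; let $T=\{u_1,\dots,u_k\}$. Suppose $X$ belongs to every $u_j$, and
let $\rho$ consist of the non-empty sets among $G\cap X$ and $G\setminus X$.
Then $\rho(u_j)=G\cap X$ for all $j$. So $G\cap X$ is $n$-solid, and so is
$X$. This proves (iii).

\smallskip
Assume now that no $\sigma$-complete ultrafilter extends $\cG$; we contradict
(i). Put $G_1=I$. Given $G_n\in\cG$, let $T_n$ be the set provided by (iii)
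for $G_n$ and $n$. Each $\sigma$-complete member of $T_n$ omits some member
of $\cG$. As $T_n$ is finite, we can choose $G_{n+1}\subseteq G_n$ in $\cG$
which is omitted by all $\sigma$-complete members of $T_n$.

For each $u\in\bigcup_nT_n$ which is not $\sigma$-complete, fix a countable
partition with no piece in $u$. Let $\pi$ be a common refinement of these
countably many partitions such that every $G_n$ is a union of pieces of
$\pi$. Suppose that a piece $Y\in\pi$ belongs to some $u\in T_n$. Then $u$
must be $\sigma$-complete, so $G_n\setminus G_{n+1}\in u$. Thus $Y$ meets
$G_n\setminus G_{n+1}$, and therefore lies inside it. These differences are
pairwise disjoint. Consequently, \emph{for each piece $Y\in\pi$ there is at
most one $n$ such that $Y$ belongs to a member of $T_n$.}

Finally we choose $X_1,X_2,\dots$ recursively, each a union of finitely many
pieces of $\pi$. Given $X_1,\dots,X_{j-1}$, take $n\ge j$ so large that none
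of the pieces used so far belongs to a member of $T_n$. Then
$$
   X=I\setminus(X_1\cup\dots\cup X_{j-1})
$$
belongs to every member of $T_n$, so it is $n$-solid. Hence there is a union
$Z$ of finitely many pieces of $\pi$ such that $X_j=Z\cap X$ is $n$-large.
The set $X_j$ is a finite union of pieces, it is $j$-large, and it is
disjoint from the earlier sets. The resulting sequence contradicts (i).
\end{proof}

\begin{Corollary}\label{cor:measurable}
Let $\cG$ be the filter of cofinite subsets of an infinite set $I$. Its grid
specification is realizable if and only if there is a measurable cardinal not
exceeding $|I|$. If $I$ is uncountable, then every part of size less than
$|I|$ has a ramp scheme with one-bit shares.
\end{Corollary}
\begin{proof}
An ultrafilter extends $\cG$ exactly when it is non-principal, so the first
statement follows from Theorem \ref{thm:grid} and Claim \ref{claim:facts}(b).
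If $I$ is uncountable, then fewer than $|I|$ cofinite sets have a common
point, and Claim \ref{claim:row} applies.
\end{proof}


\section{When realizability is a local property}\label{sec:local}

This section determines the cardinals at which realizability can be tested
locally. The proof also shows that the pairwise union problem is as hard as
the general one.

\begin{Theorem}\label{thm:local}
The following statements are equivalent for any uncountable cardinal $\kappa$.
\begin{enumerate}
\item $\kappa$ is $\omega_1$-strongly compact.
\item A specification whose qualified sets have size at most $\cont$ is
realizable whenever all its parts of size less than $\kappa$ are.
\item A Sperner family of sets of size at most $\cont$ is realizable whenever
all its subfamilies of size less than $\kappa$ are.
\end{enumerate}
\end{Theorem}
\begin{proof}
The implication $2\Rightarrow3$ holds because a part of size less than
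$\kappa$ involves fewer than $\kappa$ members of the family. We prove
$1\Rightarrow2$, $2\Rightarrow1$ and $3\Rightarrow2$.

\medskip\noindent
$1\Rightarrow2$:
Let $R=\cQ\cup\cU$; we may assume $|R|\ge\kappa$. Let $u$ be a fine
$\sigma$-complete ultrafilter on $[R]^{<\kappa}$; ``almost all'' refers to
$u$. For each $a\in[R]^{<\kappa}$ choose a rank function $r_a$ for
$(\cQ\cap a,\cU\cap a)$. If $B\in\cU$, then $r_a(B)$ is defined and has the
same value for almost all $a$. Let $r(B)$ be this value.

Fix $A\in\cQ$ and $n$. For each $a$ containing $A$, choose a finite
$F_a\subseteq A$ satisfying (\ref{eq:rank}) for $r_a$. The set $A$ has at
most $\cont$ finite subsets, so by Claim \ref{claim:facts}(a) there is an $F$
such that $F_a=F$ for almost all $a$. If $r(B)\le n$, then some $a$ satisfies
both $F_a=F$ and $r_a(B)\le n$, and so $F\not\subseteq B$. Thus $r$ is a rank
function.

\medskip\noindent
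$2\Rightarrow1$:
Let $|R|\ge\kappa$ and $I=[R]^{<\kappa}$. Let $\cG$ be the filter of those
subsets of $I$ which contain $\{a\in I:x\subseteq a\}$ for some finite
$x\subseteq R$. Fewer than $\kappa$ members of $\cG$ have a common point,
namely the union of the corresponding finite sets $x$. By Claim
\ref{claim:row}, all parts of size less than $\kappa$ of the grid
specification of $\cG$ are realizable. By assumption, so is the whole
specification. Theorem \ref{thm:grid} gives a $\sigma$-complete ultrafilter
extending $\cG$, and this ultrafilter is fine. Now apply Claim
\ref{claim:facts}(c).

\medskip\noindent
$3\Rightarrow2$:
Let $(\cQ,\cU)$ be a specification on $P$ which satisfies the assumptions in
statement 2. It is consistent, and we may assume $\cQ\ne\emptyset$. For each
$A\in\cQ$ add two new participants $t_A$ and $t'_A$, and let $T$ be the set
of all these. Call $C$ \emph{admissible} if it is countable,
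$|C\cap T|\ge2$, and $C\subseteq B\cup T$ for some $B\in\cU$. For each
admissible $C$ add one more participant $w_C$. Let $\cF$ consist of the sets
$$
   A\cup\{t_A\},\qquad A\cup\{t'_A\},\qquad C\cup\{w_C\},
$$
where $A\in\cQ$ and $C$ is admissible. These sets have size at most $\cont$.
By consistency, a set of the first two kinds is not contained in a set of the
third kind. All other containments are excluded by the new participants. So
$\cF$ is a Sperner family.

Let $\cF_0\subseteq\cF$ have size less than $\kappa$. Collect the sets $A$
which occur in $\cF_0$, and one suitable $B$ for each $C$ which occurs. They
form a part of size less than $\kappa$, which is separated by a $G_\delta$
family $\cA\subseteq2^P$. Declare a coalition $X$ qualified if
\begin{itemize}
\item $X$ contains two participants of the form $w_C$; or
\item $|X\cap T|\ge2$ and $X\cap P\in\cA$.
\end{itemize}
This is a $G_\delta$ family, and it contains no member of $\cF_0$. The union
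of two members of the third kind satisfies the first condition. The union of
any other two members of $\cF_0$ satisfies the second one. Thus $\cF_0$ is
realizable.

By assumption, some $G_\delta$ family $\cA'$ separates the specification of
$\cF$. Then
\begin{equation}\label{eq:contract}
    \{X\subseteq P:\,X\cup T\in\cA'\}
\end{equation}
is $G_\delta$ as well. It contains every $A\in\cQ$, since
$A\cup\{t_A,t'_A\}\in\cA'$. Suppose it contains some $B\in\cU$. Then
$B\cup T$ has a countable subset $C\in\cA'$, which becomes admissible after
adding two elements of $T$. This gives $C\cup\{w_C\}\in\cA'\cap\cF$, a
contradiction. So (\ref{eq:contract}) separates $(\cQ,\cU)$.
\end{proof}

Call a specification \emph{critical} if it is not realizable, while all its
parts of smaller size are. A non-realizable part of least size is always
critical.

\begin{Corollary}
Consider critical specifications whose qualified sets have size at most
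$\cont$. Their sizes are bounded if and only if an $\omega_1$-strongly
compact cardinal exists. If $\lambda\ge\cont$ and there is no measurable
cardinal up to $\lambda$, then one of them has size at least $\lambda$ and at
most $2^\lambda$.
\end{Corollary}
\begin{proof}
Statement 2 of Theorem \ref{thm:local} says exactly that all these sizes are
less than $\kappa$. For the second assertion take a critical part of the
specification in Corollary \ref{cor:measurable} with $|I|=\lambda$. That
specification has size at most $(2^\lambda)^{\cont}=2^\lambda$.
\end{proof}


\section{Countably many participants}\label{sec:countable}

On a countable set of participants every specification has size at most
$\cont$, and the question is how small a counterexample can be. Following
\cite{bb}, let $\qone$ be the least size of a second countable $T_1$ space
which has a subset that is not $G_\delta$. We have
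$\aleph_1\le\qone\le\cont$, and Martin's axiom implies $\qone=\cont$
\cite[Corollary 10]{bb}.

\begin{Theorem}\label{thm:countable}
For a countably infinite set of participants, both of the following cardinals
are equal to $\qone$:
\begin{enumerate}
\item the least size of a consistent specification which is not realizable;
\item the least size of a Sperner family which is not realizable.
\end{enumerate}
\end{Theorem}
\begin{proof}
Take a second countable $T_1$ space of size $\qone$ and a subset $Y$ which is
not $G_\delta$. List a base as $V_1,V_2,\dots$, with each member occurring at
least twice, and put $N_x=\{n:x\in V_n\}$. The map $x\mapsto N_x$ is
continuous into the Sierpi\'nski topology, and $N_x\not\subseteq N_y$ for
$x\ne y$. Declare $N_x$ qualified for $x\in Y$ and unqualified otherwise.
This specification is consistent. It is not realizable, since $Y$ would be
the preimage of any separating family. So the first cardinal, call it
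$\lambda$, exists, and $\aleph_0<\lambda\le\qone\le\cont$.

Let $(\cQ,\cU)$ be a consistent, non-realizable specification of size
$\lambda$ on a countable set $P$. Add two disjoint copies $T$ and $W$ of the
infinite binary tree as new participants. As $\lambda\le\cont$, we can choose
pairwise different branches $t_A,t'_A\subseteq T$ for $A\in\cQ$ and
$w_B\subseteq W$ for $B\in\cU$. The sets
$$
    A\cup t_A,\qquad A\cup t'_A,\qquad B\cup T\cup w_B
$$
form a Sperner family $\cF$ of size $\lambda$ on a countable set. No
$G_\delta$ family $\cA'$ contains all sets $A\cup T$ while omitting all sets
$B\cup T\cup w_B$, because then (\ref{eq:contract}) would separate
$(\cQ,\cU)$.

This has two consequences. First, $\cF$ is not realizable, as
$A\cup t_A\cup t'_A\subseteq A\cup T$. So the second cardinal is at most
$\lambda$. It is also at least $\lambda$, since a non-realizable Sperner
family is infinite and has a consistent specification of the same size.
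Second, $\{A\cup t_A:A\in\cQ\}$ is not $G_\delta$ in the subspace $\cF$. This
subspace is second countable, and it is $T_1$ because $\cF$ is Sperner. Hence
$\qone\le\lambda$.
\end{proof}

In particular, the pairwise union problem is solvable for every Sperner
family of $\aleph_1$ sets of integers under Martin's axiom with
$\cont>\aleph_1$, but not under the continuum hypothesis.


\section{Completely given access structures}\label{sec:total}

Now suppose that every coalition is declared either qualified or unqualified
by an access structure $\cA\subseteq2^P$. To be $G_\delta$, the structure
must be countably generated, so we consider only such structures. The
\emph{restriction} of $\cA$ to $P_0\subseteq P$ is $\cA\cap2^{P_0}$.

Let $\lambda$ be a regular uncountable cardinal. A stationary set
$S\subseteq\lambda$ is \emph{non-reflecting} if every $\delta<\lambda$ of
uncountable cofinality has a closed unbounded subset disjoint from $S$. Such
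sets are a standard source of non-local behavior in topology, see \cite{hj}.

\begin{Theorem}\label{thm:total}\leavevmode
\begin{itemize}
\item[\upshape(a)] Let $\kappa$ be $\omega_1$-strongly compact. A countably
generated structure is $G_\delta$ if all its restrictions to fewer than
$\kappa$ participants are.
\item[\upshape(b)] Suppose the regular uncountable cardinal $\lambda$ has a
non-reflecting stationary subset consisting of ordinals of cofinality
$\omega$. Then there is a countably generated structure on $\lambda$
participants which is not $G_\delta$, while all its restrictions to fewer
than $\lambda$ participants are.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Consider the specification formed by the countable qualified and the
countable unqualified sets. A part of size less than $\kappa$ involves fewer
than $\kappa$ participants, so it is realizable. By Theorem \ref{thm:local}
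some $G_\delta$ family agrees with the structure on all countable sets. Both
are countably generated, so they are equal.

(b) Let $S$ be the stationary set. The participants are the intervals
$(\alpha,\beta]$ with $\alpha<\beta<\lambda$. A non-empty coalition $A$ is
qualified if $\bigcap A\subseteq S$; the intersection may be empty.

Let $A$ be qualified, and let $\beta$ be the least right endpoint in $A$. If
some left endpoint is at least $\beta$, then $A$ contains two disjoint
intervals. Otherwise $\beta\in\bigcap A\subseteq S$, and the left endpoints
are cofinal in $\beta$, since $S$ contains no successor ordinal. In this case
countably many members of $A$ have intersection $\{\beta\}$. So the structure
is countably generated.

Let $B_\gamma$ be the set of intervals containing $\gamma$; it is qualified
exactly when $\gamma\in S$. Suppose the structure has a rank function $r$.
For some $n$ the set $\Gamma=\{\gamma\notin S:r(B_\gamma)\le n\}$ is
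unbounded in $\lambda$. As $S$ is stationary, $\Gamma\cap\delta$ is cofinal
in $\delta$ for some $\delta\in S$. Every finite subset of $B_\delta$ is then
contained in $B_\gamma$ for some $\gamma\in\Gamma$, contrary to
(\ref{eq:rank}). Thus the structure is not $G_\delta$.

Next we show by induction on $\delta<\lambda$ that $[0,\delta]\setminus S$ is
a countable union of compact sets in the order topology. This is immediate if
$\delta$ is zero, a successor, or has cofinality $\omega$. Otherwise
$\delta\notin S$, and there is a closed unbounded $C\subseteq\delta$ which
contains $0$ and misses $S$. For $\gamma\in C$ let $\gamma'$ be the next
element of $C$. By the induction hypothesis,
$(\gamma,\gamma']\setminus S=\bigcup_nK^\gamma_n$ with compact $K^\gamma_n$.
Put
$$
   K_n=C\cup\{\delta\}\cup\bigcup\nolimits_{\gamma\in C}K^\gamma_n .
$$
The complement of $K_n$ in $[0,\delta]$ is the union of the open sets
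$(\gamma,\gamma')\setminus K^\gamma_n$. So $K_n$ is compact, and
$\bigcup_nK_n=[0,\delta]\setminus S$.

Finally, any set $P_0$ of fewer than $\lambda$ intervals lies within some
$[0,\delta]$ with $\delta<\lambda$. Write
$[0,\delta]\setminus S=\bigcup_nK_n$ with compact $K_n$. Let $\cO_n$ consist
of those $A\subseteq P_0$ for which no point of $K_n$ lies in all members of
$A$. The intervals are closed sets, so by compactness $\cO_n$ is open. The
restriction to $P_0$ is $\bigcap_n\cO_n$.
\end{proof}

The assumption of (b) holds for $\lambda=\omega_1$. In the constructible
universe it holds for every infinite successor cardinal \cite{jensen}. There,
no bound on the number of participants examined is enough to recognize which
countably generated structures have ramp schemes.


\section{Conclusion}\label{sec:conclusion}

For qualified sets of size at most continuum, the characterization of ramp
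schemes can be turned into a local criterion exactly when an
$\omega_1$-strongly compact cardinal exists. The restriction on the size
cannot be dropped. Let $\lambda$ be regular and uncountable, let $P=\lambda$
be the only qualified set, and let the proper initial segments be
unqualified. Fewer than $\lambda$ of these segments miss a common point, so
all parts of size less than $\lambda$ are realizable. There is no rank
function, because cofinally many segments would have the same rank.

Nor can ``at most $\cont$'' be replaced by ``less than $\cont$'' in Theorem
\ref{thm:local}, provided that supercompact cardinals are consistent.
Relative to that assumption, the following is consistent (see the normal
measure axiom in \cite{fremlin}): for every $R$ there is a probability
measure on all subsets of $[R]^{<\cont}$ in which the sets $\{a:x\in a\}$
have measure one, and unions of fewer than $\cont$ null sets are null. Given
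such measures, repeat the proof of $1\Rightarrow2$ with $\kappa=\cont$. Let
$r(B)$ be the least $n$ such that $r_a(B)\le n$ with probability greater than
$1/2$. If $|A|<\cont$, then $F_a$ takes fewer than $\cont$ values, so its
distribution is discrete, and some finite $F\subseteq A$ contains $F_a$ with
probability greater than $1/2$. Two such events intersect, so $r$ is a rank
function. In this model realizability is local at $\cont$ for qualified sets
of size less than $\cont$, although $\cont$ is not $\omega_1$-strongly
compact.

The case of countable qualified sets is therefore different, and we leave it
open. For which $\kappa$ does the conclusion of Theorem \ref{thm:total}(a)
hold? In particular, can one construct in ZFC a countably generated access
structure which has no ramp scheme, while each of its restrictions to
$\aleph_1$ participants has one?


\end{document}
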